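\documentclass[preprint,11pt]{elsarticle}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Id}{\mathbb I}
\newcommand{\Q}{\mathcal Q}
\newcommand{\HH}{\mathcal H}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The hydrodynamic expansion of the semiconductor Boltzmann equation determines its collision kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we prove that macroscopic data determine the whole collision kernel $\sigma(v,w)$ of the semiconductor Boltzmann equation. In one dimension, the drift velocity, the diffusion coefficient and the higher transport coefficients, known on any interval of field strengths, determine every measurable symmetric kernel with positive upper and lower bounds. This gives global uniqueness in the inverse swarm problem for this model. For analytic kernels, one experiment in the diffusive regime suffices, under a nondegeneracy condition: if two densities agree on a space-time window to all orders in the Knudsen number, then the kernels coincide. The proofs sum the hydrodynamic series to a branch of the zero set of a Fredholm determinant and show that this zero set is irreducible. With time-dependent potentials, we obtain uniqueness for smooth kernels in every dimension. Examples show that no finite order is enough.
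\end{abstract}

\maketitle

\section{Introduction}

Kinetic models of charge transport describe the interaction of carriers with a medium through a collision kernel \cite{MRS}. The kernel is a microscopic object, depending on the velocities before and after a collision. Measurements give macroscopic quantities, such as densities and drift velocities, usually after each carrier has collided many times. It is a basic question whether such data determine the kernel.

Liu, Wang, Zhu and Zhu \cite{LWZZ} posed this question for the one-dimensional semiconductor Boltzmann equation in the diffusive scaling; see also \cite{LZZ}. With asymptotic-preserving neural networks, they numerically recovered a \emph{constant} kernel from samples of the density, at Knudsen number $\e=10^{-8}$. The drift-diffusion limit depends on the kernel through a single number, which identifies a constant kernel but not a function $\sigma(v,w)$. One is led to ask whether the rest of the kernel is lost in the diffusive regime, or is stored in the higher powers of $\e$.

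A closely related question is the \emph{inverse swarm problem}, in which cross sections are inferred from transport coefficients measured as functions of a uniform electric field. It has been treated by fitting since the 1920s, and more recently by neural networks; with limited data its solution is not unique \cite{FP,KSR,Stokes}. We know of no uniqueness theorem for it that covers a general class of kernels $\sigma(v,w)$.

The standard uniqueness theorems for collision kernels use sources that are resolved in velocity \cite{CS,LUY,LO}. The closest result is due to Hellmuth, Klingenberg, Li and Tang \cite{HKLT}, who recover a tumbling kernel from densities, using short times and initial data concentrated in position and velocity. These methods isolate particles that have collided at most once, and in the diffusive regime such particles are exponentially rare. The accompanying loss of stability is studied in \cite{CLW,LLU,ZZ,DFRV,Bal}.

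In this work, we show that the hydrodynamic expansion retains the whole kernel. No smallness or parametric form is assumed, and no control of the velocity distribution is needed.
\begin{itemize}
\item In one dimension, the transport coefficients of all orders, on a set of fields with a positive accumulation point, determine a measurable kernel (Theorem \ref{thm:swarm}).
\item An analytic kernel is determined by the formal Chapman--Enskog series in a uniform field (Theorem \ref{thm:CE}). It is also determined by the density of one experiment, known modulo $O(\e^\infty)$ on a window (Theorem \ref{thm:one}). This applies to Problem I of \cite{LWZZ}.
\item In every dimension, the densities produced by time-dependent potentials, known modulo $O(\e^\infty)$, determine a smooth kernel (Theorem \ref{thm:d}).
\item In Theorems \ref{thm:swarm}--\ref{thm:one}, no finite order suffices (Proposition \ref{prop:sharp}).
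\end{itemize}

The main step is Theorem \ref{thm:irr}: all modes of the equation in a uniform field lie on one irreducible analytic curve. The idea that one eigenvalue can determine the others by analytic continuation goes back at least to Bender and Wu \cite{BW}; see \cite{EG} for proofs for polynomial potentials. Withers \cite{Withers} and Grozdanov and Lemut \cite{GL} applied it to hydrodynamic series in holographic models, where it recovers the modes connected to the hydrodynamic one. For resummation in kinetic theory, see \cite{Koo} and \cite{Gav}; the latter recovers the density-carrying modes for elastic scattering. Here we prove that the curve is irreducible for every kernel in our class, and that these curves determine the kernel itself.

Section \ref{sec:model} presents the model and derives the macroscopic equation to all orders. Section \ref{sec:det} introduces the determinant. The theorems are stated and proved in Section \ref{sec:analysis}. Section \ref{sec:ex} contains the examples, and the last section lists what remains open.

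\section{The model and its micro-macro expansion}
\label{sec:model}

\noindent\textbf{The semiconductor Boltzmann equation.}
For $x,v\in\R^d$ and a given smooth potential $\phi(t,x)$, consider
\begin{equation}\label{eq:B}
\e\partial_tf+v\cdot\nabla_xf+\nabla_x\phi\cdot\nabla_vf=\frac1\e\Q f,
\qquad \Q f=M\,Sf-\lambda f,
\end{equation}
where
\[
M(v)=\pi^{-d/2}e^{-|v|^2},\qquad Sf(v)=\int\sigma(v,w)f(w)\,dw,\qquad \lambda=SM.
\]
Throughout, a \emph{kernel} is a measurable function satisfying
\[
\sigma(v,w)=\sigma(w,v),\qquad 0<\sigma_-\le\sigma\le\sigma_+<\infty .
\]
It is \emph{smooth} if $|\nabla_v^k\sigma|\le C_k$ for all $k$, and \emph{analytic} if one can take $C_k=C^{k+1}k!$. Equality of kernels means equality almost everywhere. When two kernels are compared, we use common bounds $\sigma_\pm$.

Write $\av f=\int f\,dv$, $\rho=\av f$ and $\Pi f=\av fM$. On $\HH=L^2(M^{-1}dv)$, the operator $\Q$ is bounded and self-adjoint, $\Q M=0$, and
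\begin{equation}\label{eq:gap}
-(\Q f,f)_\HH=\frac12\iint\sigma M(v)M(w)\Big|\frac fM(v)-\frac fM(w)\Big|^2dv\,dw\ge\sigma_-\|f-\Pi f\|_\HH^2 .
\end{equation}
Thus $R=(-\Q)^{-1}(\Id-\Pi)$, with values in $\ker\Pi$, is bounded. It satisfies
\begin{equation}\label{eq:R}
\lambda\,RF=F-\Pi F+M\,S(RF).
\end{equation}
Let $\mathcal P$ be the space of smooth functions of $v$ whose derivatives all have polynomial growth. For a smooth kernel, \eqref{eq:R} shows that $R$ preserves $M\mathcal P$.

\medskip
\noindent\textbf{The swarm problem.}
Let $d=1$, $\e=1$ and $\phi=Ex$ with $E>0$. The \emph{transport coefficients} $\omega_n(E)$ are the coefficients of the formal long-time equation $\partial_t\rho=\sum_{n\ge1}\omega_n(-\partial_x)^n\rho$; in particular, $\omega_1$ is the drift velocity and $\omega_2$ is the diffusion coefficient. As in \cite{KSR}, they are defined by the hierarchy
\begin{equation}\label{eq:hier}
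(E\partial_v-\Q)F_n=vF_{n-1}-\sum_{j=1}^n\omega_jF_{n-j},\qquad \av{F_n}=\delta_{n0},\qquad n\ge0,
\end{equation}
where $F_{-1}=0$ and each $F_n$ has finite moments of all orders. Integration gives $\omega_n=\av{vF_{n-1}}$.

The solution of \eqref{eq:hier} is unique. Indeed, let $F\in L^1$, $\av F=0$ and $EF'=\Q F$. Then $EF'+\lambda F=M\int(\sigma-\sigma_-)F\,dw$. Multiplying by the sign of $F$ and integrating gives $\int\lambda|F|\le\int(\lambda-\sigma_-)|F|$, so $F=0$. Existence is obtained in the proof of Theorem \ref{thm:swarm}.

\subsection{The micro-macro decomposition to all orders}

Let $\mathcal O\subset\R^{1+d}$ be open, and let $\e$ run through a sequence tending to zero. A \emph{bounded family} is a family of distributional solutions $f^\e$ of \eqref{eq:B} in $\mathcal O\times\R^d$ that is bounded in $L^2_{\rm loc}(\mathcal O;\HH)$. No initial or boundary condition is imposed. For distributions on $\mathcal O$, the notation $u^\e=O(\e^N)$ means that $\int u^\e\eta=O(\e^N)$ for each $\eta\in C_c^\infty(\mathcal O)$.

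The next lemma is the Chapman--Enskog expansion in a local form. We obtain it by iterating the micro-macro decomposition \cite{LM,LWZZ}. Its leading term is the drift-diffusion limit \cite{Pou}.

\begin{lemma}\label{lem:CE}
Let $\sigma$ be smooth. There are differential operators $P_m$ in $x$, for $m\ge2$, such that every bounded family satisfies
\begin{equation}\label{eq:CE}
\partial_t\rho^\e-\sum_{m=2}^N\e^{m-2}P_m\rho^\e=O(\e^{N-1})\qquad\text{for all }N\ge2 .
\end{equation}
The coefficients of $P_m$ are polynomials, depending only on $\sigma$, in $\nabla_x\phi$ and its derivatives. If $\nabla_x$ and $\nabla_x\phi$ have weight $1$ and $\partial_t$ has weight $2$, then $P_m$ is homogeneous of weight $m$. Moreover,
\[
P_2\rho=\nabla_x\cdot\kappa(\nabla_x\rho-2\rho\nabla_x\phi),\qquad \kappa=\av{v\otimes R(vM)}>0 .
\]
Suppose in addition that $\mathcal O=(0,t_0)\times U$, that the family is bounded up to $t=0$, and that $f^\e(0)=\rho_{\rm in}M$ with $\rho_{\rm in}$ smooth. Then every weak limit $\rho^0$ of $\rho^\e$ is smooth on $[0,t_0)\times U$, and $\rho^0(0)=\rho_{\rm in}$.
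\end{lemma}

\noindent{\bf Proof.}
Put $Y=\e^2\partial_t+\e(v\cdot\nabla_x+\nabla_x\phi\cdot\nabla_v)$, so that \eqref{eq:B} reads $Yf=\Q f$. We test against finite sums of functions $\eta(t,x)h(v)$ with $\eta\in C_c^\infty(\mathcal O)$ and $h\in\mathcal P$. The transposes of $Y$, $\Q$ and $R$ preserve this class. Applying $R$, and averaging in $v$, gives the micro and macro equations
\[
f=\rho M-RYf,\qquad \e\partial_t\rho+\nabla_x\cdot\av{vf}=0 .
\]
Iterate the first equation $N$ times and insert the result in the second. Each factor $Y$ carries a factor $\e$, so
\begin{equation}\label{eq:iter}
\partial_t\rho=-\frac1\e\sum_{n=1}^{N-1}\nabla_x\cdot\av{v(-RY)^n(\rho M)}+O(\e^{N-1}).
\end{equation}
Collecting powers of $\e$, we write the full series on the right as $\sum_{m\ge2}\e^{m-2}B_m\rho$. Here $B_m$ is a differential operator in $(t,x)$ of weight $m$, and $B_2=P_2$.

To remove the time derivatives, we construct a formal factorization
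\begin{equation}\label{eq:fact}
\partial_t-\sum_{m\ge2}\e^{m-2}B_m=\Big(1+\sum_{j\ge1}\e^jU_j\Big)\Big(\partial_t-\sum_{m\ge2}\e^{m-2}P_m\Big).
\end{equation}
At order $\e^j$ it requires
\[
U_j(\partial_t-P_2)-P_{j+2}=-B_{j+2}+\sum_{0<i<j}U_iP_{j+2-i}.
\]
Division with remainder by $\partial_t-P_2$ determines $U_j$ and an operator $P_{j+2}$ free of $\partial_t$, of weights $j$ and $j+2$. Applying the truncated inverse of the first factor in \eqref{eq:fact} to \eqref{eq:iter} gives \eqref{eq:CE}.

For the last statement, $\Q f^\e=Yf^\e\to0$, so weak limits of $f^\e$ have the form $\rho^0M$. Test \eqref{eq:B} with $\eta+\e M^{-1}R(vM)\cdot\nabla_x\eta$, where $\eta\in C_c^\infty([0,t_0)\times U)$. The singular terms cancel, and the limit is the weak form of $\partial_t\rho^0=P_2\rho^0$ with initial value $\rho_{\rm in}$. Local parabolic regularity completes the proof. \qed

\medskip
When $d=1$ and $\phi=Ex$, all operators in \eqref{eq:fact} have constant coefficients. Then $P_m=\Lambda_m(-\partial_x,E)$, where $\Lambda_m$ is a homogeneous polynomial of degree $m$. By \eqref{eq:iter} and \eqref{eq:fact}, the formal series $\Lambda(\xi,E)=\sum_{m\ge2}\Lambda_m(\xi,E)$ satisfies
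\begin{equation}\label{eq:Lam}
\Lambda=\xi\sum_{n\ge1}\big\langle v\,[R(\xi v-E\partial_v-\Lambda)]^nM\big\rangle .
\end{equation}

\section{The determinant approach}
\label{sec:det}

From now on $d=1$, except in Subsection \ref{sec:d}.

\subsection{The dispersion determinant}

Let $\e=1$ and $\phi=Ex$, and look for a mode $f=e^{\Lambda t-\xi x}F(v)$. In the variables
\begin{equation}\label{eq:var}
z=1/E,\qquad p=-\Lambda/E,\qquad \theta=-\xi/(2E),
\end{equation}
equation \eqref{eq:B} becomes
\begin{equation}\label{eq:mode}
F'+(2\theta v-p)F=z\Q F .
\end{equation}
We allow $z,p\in\C$ and $0<\re\theta<1$, and define
\[
\psi(v)=\exp\Big(-\theta v^2+pv-z\int_0^v\lambda\Big),\qquad \chi=\frac M\psi,\qquad
Gh(v)=\psi(v)\int_{-\infty}^v\chi h\,dw .
\]
Both $\psi$ and $\chi$ have Gaussian decay. Let $H_\pm=L^2((1+v^2)^{\pm1}dv)$, so that $L^\infty\subset H_-$ and $H_+\subset L^1$. The operators $G:H_-\to H_+$ and $S:H_+\to H_-$ are Hilbert--Schmidt. Hence $SG$ is of trace class on $H_-$, and we set
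\[
D(z,p,\theta)=\det(\Id-zSG).
\]
By the standard properties of Fredholm determinants \cite{Simon}, $D$ is holomorphic, $D(0,p,\theta)=1$, and $D$ vanishes exactly when $\Id-zSG$ is not injective.

Equation \eqref{eq:mode} says that $(F/\psi)'=z\chi\,SF$. If $F/\psi\to0$ at $-\infty$, it is equivalent to $F=zGSF$. Applying $S$ to this identity shows that
\begin{equation}\label{eq:zero}
0\ne F\in L^1\ \text{ and }\ F=zGSF\quad\Longrightarrow\quad D(z,p,\theta)=0 .
\end{equation}

\subsection{Recovery of the kernel from the determinant}

The term of $D$ that is linear in $z$ is also linear in $\sigma$.

\begin{lemma}\label{lem:trace}
The values $\partial_zD(0,p,\theta)$, for $p\in\C$ and $\theta$ in an open subinterval of $(0,1)$, determine $\sigma$.
\end{lemma}

\noindent{\bf Proof.}
We have
\[
-\partial_zD(0,p,\theta)=\operatorname{tr}SG\big|_{z=0}=\iint_{w<v}\sigma(v,w)M(w)\,e^{p(v-w)-\theta(v^2-w^2)}\,dv\,dw .
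\]
By holomorphy this is known for $p\in i\R$ and $\theta\in\frac12+i\R$. There it is the Fourier transform of the image of the finite measure $\sigma\sqrt{M(v)M(w)}\,dv\,dw$ under $(v,w)\mapsto(v-w,v^2-w^2)$. This map is a diffeomorphism from $\{w<v\}$ onto $(0,\infty)\times\R$. So $\sigma$ is determined for $w<v$, and by symmetry almost everywhere. \qed

\medskip
Hydrodynamic data do not give $D$ directly. They give a formal series for one of its zeros, and that zero lies away from $z=0$. We must therefore sum the series, and show that one branch of zeros determines the whole determinant.

\section{Analysis results}
\label{sec:analysis}

\subsection{Preliminaries}

\begin{lemma}\label{lem:growth}
Fix a real $\theta\in(0,1)$.
\begin{itemize}
\item[(a)] For each $r>0$, the quantity $\sup_{|z|\le r}\|SG\|_{\rm tr}$ is at most $\exp\big(C_r(1+(\re p)_+^2)\big)$, and it tends to zero as $\re p\to-\infty$.
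\item[(b)] There is $r_0>0$ such that $|D|\le\exp\big(C(1+|p|^2)\big)$ for $|z|\le r_0$ and $p\in\C$.
\item[(c)] There are $c,p_0>0$ such that, for real $p\ge p_0$, the function $D(\cdot,p,\theta)$ has exactly one zero $z_*(p)$ in $|z|\le c/p$. This zero is simple and depends continuously on $p$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
For $|z|\le r$,
\begin{equation}\label{eq:ker}
|\psi(v)\chi(w)|\le\exp\big(-\theta v^2-(1-\theta)w^2+r\sigma_+(|v|+|w|)+(v-w)\re p\big).
\end{equation}
The integral kernel of $G$ is $\psi(v)\chi(w)$ restricted to $w<v$. Gaussian integration and dominated convergence, applied to its Hilbert--Schmidt norm, give (a). They also give (b) for $\re p\le0$.

Now let $\re p\ge0$. Write $Gh=\psi\int\chi h-G^-h$, where $G^-$ has the kernel $\psi(v)\chi(w)$ restricted to $w>v$. By \eqref{eq:ker}, $SG^-$ is bounded uniformly for $|z|\le1$ and $\re p\ge0$, both in trace norm and as an operator on $L^\infty$. Choose $r_0$ so that, for $|z|\le r_0$, the operator $zSG^-$ has norm at most $\frac12$ in both senses. The formula for a rank-one perturbation gives
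\[
D=\det(\Id+zSG^-)\,\big(1-z\,b(z,p)\big),\qquad b(z,p)=\int\chi\,(\Id+zSG^-)^{-1}S\psi\,dv .
\]
The first factor is bounded and has no zeros, while $|b|\le2\sigma_+\|\psi\|_{L^1}\|\chi\|_{L^1}$. This proves (b).

Let $p\ge1$ be real, and put $\beta(p)=\exp\frac{p^2}{4\theta(1-\theta)}$. For $|z|\le r_0/p$, Gaussian integration gives
\[
|b(z,p)|\le C\beta(p+r_0\sigma_+/p)\le C'\beta(p).
\]
At $z=0$ the functions $\psi$ and $\chi$ are positive, so
\[
b(0,p)\ge\sigma_-\|\psi\|_{L^1}\|\chi\|_{L^1}\ge\sigma_-\beta(p).
\]
By the Schwarz lemma, there is $c>0$, independent of $p$, such that $|b(z,p)-b(0,p)|\le\frac12b(0,p)$ for $|z|\le c/p$. For large $p$, on the circle $|z|=c/p$,
\[
|1-zb(z,p)+zb(0,p)|\le1+\tfrac12|z|b(0,p)<|z|b(0,p).
\]
Rouch\'e's theorem gives exactly one zero, counted with multiplicity, and it lies inside the circle. Continuity follows from the implicit function theorem. \qed

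\medskip
The second lemma adapts the Watson--Nevanlinna uniqueness principle \cite{Sokal} to implicit equations. Its proof is in the Appendix. Let $\Delta_a=\{s\in\C:\re(1/s)>a\}$ for $a>0$.

\begin{lemma}\label{lem:sum}
For $i=1,2$, let $\Phi_i(p,s)$ be holomorphic for $|p|<\delta$ and $s\in\Delta_a$. Suppose that there are holomorphic functions $c_{i,n}(p)$ such that
\begin{equation}\label{eq:gev}
\Big|\Phi_i(p,s)-\sum_{n=1}^{N-1}c_{i,n}(p)s^n\Big|\le(CN|s|)^N\qquad\text{for all }N\ge1 .
\end{equation}
Suppose also that the two equations $p=\sum_{n\ge1}c_{i,n}(p)s^n$ have the same formal solution $\hat p\in s\,\C[[s]]$. Then there is $a'\ge a$, depending only on $a,\delta,C$, such that for every $s\in\Delta_{a'}$ the equations $p=\Phi_1(p,s)$ and $p=\Phi_2(p,s)$ have a common solution with $|p|<\delta$.
\end{lemma}

\subsection{Irreducibility of the dispersion curve}

We use three classical facts about subharmonic functions \cite{Ran}.
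\begin{itemize}
\item[(i)] For a monic polynomial with holomorphic coefficients, the logarithm of the largest modulus of a root is subharmonic. This is Vesentini's theorem for the companion matrix.
\item[(ii)] Let $u$ be subharmonic near a closed sector of opening less than $\pi/k$. If $u\le C(1+|p|^k)$ in the sector and $u\le0$ on its boundary, then $u\le0$ in the sector (Phragm\'en--Lindel\"of).
\item[(iii)] A subharmonic function on $\C$ that is bounded above is constant.
\end{itemize}

\begin{theorem}\label{thm:irr}
For every kernel and every real $\theta\in(0,1)$, the analytic curve
\[
Z=\{(z,p)\in\C^2:D(z,p,\theta)=0\}
\]
is irreducible, and $D$ vanishes on it with multiplicity one.
\end{theorem}

\noindent{\bf Proof.}
On the connected arc $\{(z_*(p),p):p\ge p_0\}$ of Lemma \ref{lem:growth}(c), we have $\partial_zD\ne0$. So the arc consists of regular points of $Z$. It lies in one irreducible component, which has multiplicity one, and it meets no other component.

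Suppose that $Z'$ is another component. Choose $r$ so that $Z'$ meets $\{|z|<r\}$, and define
\[
u(p)=\max\Big(\{0\}\cup\big\{\log(r/|z|):(z,p)\in Z'\big\}\Big).
\]
Then $u\not\equiv0$.

We claim that $u$ is subharmonic on $\C$. The curve $Z'$ is the zero set of an entire function $D'$, and $D'(0,p)\ne0$ for all $p$. Given $p_1$, choose $r'>r$ with $D'(z,p_1)\ne0$ on $|z|=r'$. For $p$ near $p_1$, the reciprocals of the zeros of $D'(\cdot,p)$ in $|z|<r'$, if there are any, are the roots of a monic polynomial with holomorphic coefficients. The claim follows from (i).

At a zero of $D$ we have $1\le|z|\,\|SG\|$. For real $p\ge p_0$, the curve $Z'$ has no point with $|z|\le c/p$. Hence Lemma \ref{lem:growth} gives a constant $C_1>0$ such that
\begin{align}
u(p)&\le C_1\big(1+(\re p)_+^2\big)&&\text{for all }p\in\C,\label{eq:u1}\\
u(p)&\le C_1+\log(1+p)&&\text{for real }p\ge0,\label{eq:u2}\\
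u(p)&=0&&\text{when $\re p$ is sufficiently negative}.\label{eq:u3}
\end{align}

For $\gamma>0$, consider in the closed first quadrant the subharmonic function
\[
u_\gamma(p)=u(p)-C_1-\log|1+p|-\gamma\im(p^2).
\]
Since $\im(p^2)=2\re p\,\im p$, estimate \eqref{eq:u1} gives $u_\gamma\le0$ wherever $2\gamma\im p\ge C_1\re p$. The rest of the quadrant is a sector of opening \emph{strictly less} than $\pi/2$. On its lower side $u_\gamma\le0$ by \eqref{eq:u2}. So (ii), with $k=2$, gives $u_\gamma\le0$ in the whole quadrant.

Let $\gamma\to0$ and argue in the same way in the fourth quadrant. We obtain $u\le C_1+\log|1+p|$ for $\re p\ge0$. By \eqref{eq:u1}, $u\le C_1$ for $\re p\le0$. Applying (ii) to $u-C_1$ in the right half-plane, with $k=\frac12$, we find that $u\le C_1$ on $\C$. By (iii) and \eqref{eq:u3}, $u\equiv0$. This is a contradiction. \qed

\begin{corollary}\label{cor:rigid}
Let $D_1,D_2$ be the determinants of two kernels. Let $\mathcal Z\subset\C$ have an accumulation point $z_0$, and let $\Theta\subset\{0<\re\theta<1\}$ have an accumulation point $\theta_0\in(0,1)$. Suppose that, for every $(z,\theta)\in\mathcal Z\times\Theta$, the functions $D_1(z,\cdot,\theta)$ and $D_2(z,\cdot,\theta)$ have a common zero in $|p|\le1$. Then $\sigma_1=\sigma_2$.
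\end{corollary}

\noindent{\bf Proof.}
By Lemma \ref{lem:growth}(a), neither function $D_i(z_0,\cdot,\theta_0)$ vanishes identically. Choose $r>1$ so that neither has a zero on $|p|=r$. For $(z,\theta)$ in a bidisc about $(z_0,\theta_0)$, the zeros of $D_i$ in $|p|<r$ are the roots of a monic polynomial in $p$ with holomorphic coefficients. The resultant of these two polynomials vanishes at the points of $\mathcal Z\times\Theta$ in the bidisc, and hence identically.

Fix a real $\theta$ near $\theta_0$. The curves $Z_1$ and $Z_2$ now have infinitely many common points in a compact set. By Theorem \ref{thm:irr} they coincide, and $D_1/D_2$ is an entire function of $(z,p)$ without zeros.

For small $z$, Lemma \ref{lem:growth}(b) and Hadamard's factorization theorem show that $D_1/D_2=e^{q(p)}$, where $q$ is a polynomial. By Lemma \ref{lem:growth}(a), $e^{q(p)}\to1$ as $p\to-\infty$. So $q$ is constant and $D_1=D_2$. Lemma \ref{lem:trace} completes the proof. \qed

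\subsection{Uniqueness from the transport coefficients}

\begin{theorem}\label{thm:swarm}
Let $\sigma_1,\sigma_2$ be kernels, and let $\mathcal E\subset(0,\infty)$ have an accumulation point in $(0,\infty)$. If
\[
\omega_n(E;\sigma_1)=\omega_n(E;\sigma_2)\qquad\text{for all }n\ge1\text{ and }E\in\mathcal E,
\]
then $\sigma_1=\sigma_2$.
\end{theorem}

\noindent{\bf Proof.}
We may assume that $z=1/E$ stays in a compact subinterval of $(0,\infty)$. All constants below are uniform in $z$. We work with one kernel until the last step.

\emph{Step 1: an invertible operator.} Following Doeblin's splitting, write
\[
\Q=K-\lambda+\sigma_-\Pi,\qquad KF=M\int(\sigma-\sigma_-)F\,dw .
\]
Let $\delta\in(0,1)$ be small. For $0\le r\le\delta$, put
\[
\varpi_r(v)=\exp\big(\delta\min(v,0)^2+r|v|\big),\qquad X_r=L^1(\varpi_r\,dv).
\]
For $0\le\re\theta<\delta$ and $|p|<\delta$, define
\[
A_\theta=\partial_v+2\theta v-p+z\lambda-zK,\qquad G_0g(v)=\psi(v)\int_{-\infty}^v\frac g\psi\,dw .
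\]
The function $y=|\psi|\varpi_r$ satisfies $-y'\ge(z\lambda-2\delta)y$ almost everywhere; for $v<0$, the quadratic weight absorbs the term $2v\re\theta$. Thus $\int_w^\infty(z\lambda-2\delta)y\,dv\le y(w)$, and Fubini's theorem gives
\[
\int(z\lambda-2\delta)|G_0g|\,\varpi_r\,dv\le\|g\|_{X_r}.
\]
Put $q=1-\sigma_-/(2\sigma_+)<1$. By the symmetry of $\sigma$, for small $\delta$,
\[
\|zKF\|_{X_r}\le z\int\big(\lambda-\sigma_-+\sigma_+\av{M(\varpi_\delta-1)}\big)|F|\,dv
\le q\int(z\lambda-2\delta)|F|\,\varpi_r\,dv .
\]
Hence $\|zKG_0\|\le q$ on $X_r$, and $A_\theta^{-1}=G_0(\Id-zKG_0)^{-1}$ is a right inverse of $A_\theta$. It is bounded on $X_r$ uniformly in $r,p,\theta$. The operator $A_\theta$ is also injective on $X_0$: since $y$ is decreasing, $\psi\notin X_0$, so $A_\theta F=0$ forces $F=zG_0KF$, and then $F=0$. The Neumann series shows that $A_\theta^{-1}$ is holomorphic in $p$, and jointly in $(p,\theta)$ for $\re\theta>0$.

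\emph{Step 2: the hydrodynamic zero.} Put
\[
F=z\sigma_-A_\theta^{-1}M\in X_\delta,\qquad \Phi(p,\theta)=2\theta\av{vF}.
\]
Integrating $A_\theta F=z\sigma_-M$ gives
\begin{equation}\label{eq:mass}
(z\sigma_--p)(\av F-1)=p-\Phi(p,\theta).
\end{equation}
If $p=\Phi(p,\theta)$ and $\re\theta>0$, then $\av F=1$. So $F$ solves \eqref{eq:mode}, and $F=zG_0(M\,SF)=zGSF$. By \eqref{eq:zero}, $D(z,p,\theta)=0$.

\emph{Step 3: expansion in $\theta$.} Let $F^{(n)}=z\sigma_-(-2A_0^{-1}v)^nA_0^{-1}M$. Since $A_\theta=A_0+2\theta v$, for $N\ge1$ we have
\[
F=\sum_{n<N}\theta^nF^{(n)}-2\theta^NA_\theta^{-1}\big(vF^{(N-1)}\big).
\]
Also $\|vg\|_{X_{r'}}\le\|g\|_{X_r}/(r-r')$ for $r'<r$. Lower $r$ from $\delta$ to $\delta/2$ in $N$ equal steps. This bounds the remainder in $X_{\delta/2}$ by $(CN|\theta|)^N$. Therefore $\Phi$ satisfies \eqref{eq:gev}, with $s=\theta$ and $a=1/\delta$.

Let $\hat p(\theta)$ be the formal solution of $p=\Phi(p,\theta)$, and substitute it in $\sum_n\theta^nF^{(n)}$. By the formal version of \eqref{eq:mass}, the result solves \eqref{eq:mode} and has mass one. Its coefficients lie in $X_{\delta/2}$. In the variables \eqref{eq:var}, this is a solution of \eqref{eq:hier}. Hence
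\[
-E\,\hat p(\theta)=\sum_{n\ge1}\omega_n(E)(-2E\theta)^n .
\]

\emph{Step 4: conclusion.} For $E\in\mathcal E$, the two kernels have the same $\hat p$. By Lemma \ref{lem:sum} and Step 2, their determinants have a common zero in $|p|<1$ for every $\theta\in(0,1/a')$, where $a'$ does not depend on $E$. Corollary \ref{cor:rigid} applies. \qed

\subsection{Uniqueness in the diffusive regime}

In the diffusive scaling the effective field is $\e E$, so the powers of $\e$ reveal only a formal series at zero field. We sum it on the line $\re\theta=\frac12$, where the transport part of \eqref{eq:mode} is skew-adjoint.

\begin{theorem}\label{thm:CE}
If two analytic kernels have the same polynomials $\Lambda_m$ for all $m\ge2$, then they are equal.
\end{theorem}

\noindent{\bf Proof.}
Let $\theta=\frac12+i\tau$ with $\tau\in[-1,1]$; all constants are uniform in $\tau$. The map $F\mapsto\pi^{1/4}e^{\theta v^2}F$ is unitary from $\HH$ onto $L^2(\R)$, and it turns $L=\partial_v+2\theta v$ into $\partial_v$. Thus $L$ is skew-adjoint on $\HH$. Its domain contains $M$, and $LM=2(\theta-1)vM\in\ker\Pi$. The operator $L-\Pi L-L\Pi$ is a bounded skew-symmetric perturbation of $L$ and commutes with $\Pi$. Hence $(\Id-\Pi)L$ is skew-adjoint on $\ker\Pi$.

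\emph{Step 1: the hydrodynamic zero.} For $|p|<1$ and complex $E$ with $\re(1/E)>2/\sigma_-$, put
\[
A=(\Id-\Pi)L-p-E^{-1}\Q\qquad\text{on }\ker\Pi .
\]
By \eqref{eq:gap}, both $A$ and $A^*$ have real part at least $1$. So $A^{-1}$ exists, has norm at most $1$, and is holomorphic in $(p,E)$. Set
\[
g=-A^{-1}LM,\qquad \Phi(p,E)=\av{Lg}=2\theta\av{vg}.
\]
If $p=\Phi(p,E)$, then $F=M+g$ solves \eqref{eq:mode} with $z=1/E$, as one sees by applying $\Pi$ and $\Id-\Pi$. Suppose also that $E$ is real. The function $e^{\theta v^2}F\in H^1(\R)$ is bounded and $z\sigma_->|p|$, so $F/\psi\to0$ at $-\infty$. By \eqref{eq:zero}, $D(z,p,\theta)=0$.

\emph{Step 2: expansion in $E$.} Let $g_n=[-R(L-p)]^nM$. To bound these functions, define
\[
\|F\|_r=\sum_{k\ge0}\frac{r^k}{k!}\|L^kF\|_\HH,\qquad |h|_r=\sum_{k\ge0}\frac{r^k}{k!}\|h^{(k)}\|_{L^\infty}.
\]
Since $L(hF)=h'F+hLF$, we have $\|hF\|_r\le|h|_r\|F\|_r$. Also $\|LF\|_{r'}\le\|F\|_r/(r-r')$ for $r'<r$. The kernel is analytic and $\lambda\ge\sigma_-$, so there is $r_1>0$ such that
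\[
|1/\lambda|_{r_1}\le C,\qquad \|M\|_{r_1}\le C,\qquad |SF|_{r_1}\le C\|F\|_\HH .
\]
By \eqref{eq:R}, $\|RF\|_r\le C\|F\|_r$ for $0\le r\le r_1$. Lowering $r$ from $r_1$ to $0$ in $n$ equal steps gives $\|g_n\|_\HH\le(Cn)^n$.

The identities $\Q g_{n+1}=(\Id-\Pi)(L-p)g_n$ telescope to
\[
A\sum_{n=1}^NE^ng_n=E^N\Q g_{N+1}-LM .
\]
It follows that
\[
g-\sum_{n=1}^{N-1}E^ng_n=E^N\big(g_N-A^{-1}\Q g_{N+1}\big).
\]
Hence $\Phi$ satisfies \eqref{eq:gev}, with $s=E$ and $c_n=2\theta\av{vg_n}$.

\emph{Step 3: conclusion.} The formal equation $p=2\theta\sum_{n\ge1}E^n\av{vg_n}$ is \eqref{eq:Lam} in the variables \eqref{eq:var}. Its solution $\hat p(E)=-\Lambda(-2\theta E,E)/E$ is therefore the same for both kernels. By Lemma \ref{lem:sum} and Step 1, the determinants have a common zero in $|p|<1$ for all large real $z$ and all $\tau\in[-1,1]$. Corollary \ref{cor:rigid} applies with $\theta_0=\frac12$. \qed

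\medskip
We now pass to densities. In the next theorem the initial and boundary data need not be known, and need not be the same for the two kernels.

\begin{theorem}\label{thm:one}
Let $\sigma_1,\sigma_2$ be analytic kernels, and let $\phi=\phi(x)$ be the restriction of a nonconstant entire function. Let $f_1^\e,f_2^\e$ be corresponding bounded families on a bounded open rectangle $\mathcal O=I\times J$. Suppose that some weak limit $\rho^0$ of $\rho_1^\e$ satisfies
\begin{equation}\label{eq:ND}
\dim\operatorname{span}\{\rho^0(t,\cdot):t\in I\}=\infty .
\end{equation}
If $\rho_1^\e-\rho_2^\e=O(\e^N)$ on $\mathcal O$ for every $N$, then $\sigma_1=\sigma_2$.
\end{theorem}

\noindent{\bf Proof.}
The limit $\rho^0$ solves a parabolic equation, so it is smooth. Let $P_m^{(i)}$ be the operators of Lemma \ref{lem:CE} for $\sigma_i$ and this potential. Suppose that $m$ is the first index with $P_m^{(1)}\ne P_m^{(2)}$. Subtracting the two equations \eqref{eq:CE} with $N=m$ gives
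\[
(P_m^{(1)}-P_m^{(2)})\rho_1^\e=O(\e),\qquad\text{hence}\qquad(P_m^{(1)}-P_m^{(2)})\rho^0(t,\cdot)=0\quad(t\in I).
\]
The difference is a nonzero ordinary differential operator with entire coefficients. Its leading coefficient has finitely many zeros in $J$, so its null space in $C^\infty(J)$ is finite-dimensional. This contradicts \eqref{eq:ND}. Thus $P_m^{(1)}=P_m^{(2)}$ for all $m$.

Put $E(x)=\phi'(x)$. Let $c$ be the coefficient of $\xi^jE^n$ in $\Lambda_m^{(1)}-\Lambda_m^{(2)}$, where $j+n=m$. By homogeneity, the coefficient of $(-\partial_x)^j$ in $P_m^{(1)}-P_m^{(2)}$ equals $cE(x)^n$ plus a combination of products
\[
E^{(l_1)}(x)\cdots E^{(l_\nu)}(x),\qquad \sum_i(l_i+1)=n,\qquad \max_il_i\ge1 .
\]
This coefficient vanishes on all of $\C$. To conclude that $c=0$, it suffices to find points $x_k\in\C$ with $E^{(l)}(x_k)/E(x_k)^{l+1}\to0$ for every $l\ge1$.

We use the point selection familiar from Bloch's theorem. Let $x_k$ maximize $(k-|x|)|E(x)|$ on $|x|\le k$, and put $d_k=k-|x_k|$. Since $E\not\equiv0$, we have $d_k|E(x_k)|\to\infty$. On the disc $|x-x_k|\le d_k/2$ we have $|E|\le2|E(x_k)|$. Cauchy's estimate gives
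\[
|E^{(l)}(x_k)|\,|E(x_k)|^{-l-1}\le C_l\big(d_k|E(x_k)|\big)^{-l}\to0 .
\]
Hence all the $\Lambda_m$ agree, and Theorem \ref{thm:CE} applies. \qed

\subsection{Uniqueness in higher dimensions}
\label{sec:d}

For $d\ge2$, the rank-one term in the proof of Lemma \ref{lem:growth} is replaced by an operator of infinite rank. We use more data and a different argument, which expands in the amplitude of the potential, in the spirit of higher-order linearization \cite{LUY}.

\begin{theorem}\label{thm:d}
Let $d\ge1$, and let $\sigma_1,\sigma_2$ be smooth kernels. Suppose that, for every $\phi\in C_c^\infty(\R^{1+d})$ and every $0\le\rho_{\rm in}\in C_c^\infty(\R^d)$, the solutions of \eqref{eq:B} with initial value $\rho_{\rm in}M$ satisfy $\rho_1^\e-\rho_2^\e=O(\e^N)$ on $(0,1)\times\R^d$ for all $N$. Then $\sigma_1=\sigma_2$.
\end{theorem}

\noindent{\bf Proof.}
\emph{Step 1: the operators $P_m$ agree.} The solutions form bounded families, because $Ce^{Ct+2\phi}M$ is a supersolution for large $C$. Suppose that the operators of index less than $m$ agree for all potentials. As in the previous proof, $(P_m^{(1)}-P_m^{(2)})\rho^0=0$. Letting $t\to0$ and using Lemma \ref{lem:CE} gives $(P_m^{(1)}-P_m^{(2)})|_{t=0}\,\rho_{\rm in}=0$. The finite jets of $\phi$ and $\rho_{\rm in}$ at the origin are arbitrary, subject to $\rho_{\rm in}(0)>0$. So the polynomials that define $P_m^{(1)}$ and $P_m^{(2)}$ agree. By induction this holds for all $m$.

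\emph{Step 2: a formal solution.} Take $\phi=\alpha e^{st}\phi_0(x)$, where $s>0$, $\phi_0$ is a polynomial and $\alpha$ is a formal parameter. Put $f_{0,0}=M$ and $f_{0,m}=f_{n,0}=0$ for $m,n\ge1$. Define
\begin{equation}\label{eq:rec}
f_{n,m}(\mu)=-(n\mu-\Q)^{-1}\big(v\cdot\nabla_xf_{n,m-1}+\nabla\phi_0\cdot\nabla_vf_{n-1,m-1}\big),\qquad n,m\ge1 .
\end{equation}
These are polynomials in $x$ with coefficients in $M\mathcal P$. For each $n$, only finitely many are nonzero.

On $\HH$, the resolvent $(\mu-\Q)^{-1}$ is holomorphic off $(-\infty,0]$ and meromorphic near $0$. The same holds in each norm $\sum_{j\le k}\sup_v(1+|v|)^{-l}|\nabla_v^j(F/M)|$, because $y=(\mu-\Q)^{-1}F$ satisfies $(\mu+\lambda)y=F+M\,Sy$. The operator $\Q$ is bounded in these norms. In particular, $r_{n,m}(\mu)=\av{f_{n,m}(\mu)}$ is holomorphic off $(-\infty,0]$ and meromorphic near $0$.

Expand the coefficient of each $\alpha^n$ in
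\[
f=\sum_{n,m}\alpha^ne^{nst}\e^mf_{n,m}(\e^2s)
\]
as a Laurent series in $\e$. The result is a formal solution of \eqref{eq:B}. By the algebra in the proof of Lemma \ref{lem:CE}, its density $\rho=\sum_n\alpha^ne^{nst}\rho_n$ solves $\partial_t\rho=\sum_m\e^{m-2}P_m\rho$ formally.

At order $\alpha^n$, this expresses $(ns-P^0)\rho_n$ through $\rho_0=1,\rho_1,\dots,\rho_{n-1}$, where $P^0$ is the series $\sum_m\e^{m-2}P_m$ at zero potential. Since $P^0$ lowers the degree of polynomials, $\rho_n$ is determined by the operators $P_m$. So $\rho_n=\sum_m\e^mr_{n,m}(\e^2s)$ is the same for both kernels. Comparing powers of $\e$ and $s$, we see that each $r_{n,m}$ has the same Laurent series at $0$ for both kernels. By analytic continuation, the functions $r_{n,m}(\mu)$ agree for all $\mu>0$.

\emph{Step 3: the limit $\mu\to\infty$.} Put $\Q_*=\Q_1-\Q_2$. On polynomials in $v$, define the symmetric bilinear form $\mathfrak b(h,h')=\av{h\,\Q_*(Mh')}$. It vanishes if either argument is constant. Suppose that $\mathfrak b\ne0$. Let $m$ be the least value of $\deg h+\deg h'$ with $\mathfrak b(h,h')\ne0$, and let $n$ be the largest value of $\deg h'$ among such minimal pairs. By symmetry, $n\ge m-n\ge1$.

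Insert $(j\mu-\Q)^{-1}=(j\mu)^{-1}+(j\mu)^{-2}\Q+O(\mu^{-3})$ in \eqref{eq:rec}. Up to the sign $(-1)^m$, the coefficient of $\mu^{-m-1}$ in the difference of the two functions $r_{n,m}$ is a combination, with positive coefficients, of the terms
\[
\av{T_m\cdots T_{k+1}\,\Q_*\,T_k\cdots T_1M},\qquad 1\le k\le m .
\]
Here $n$ of the factors, including $T_1$, equal $\nabla\phi_0\cdot\nabla_v$, and the others equal $v\cdot\nabla_x$.

After integration by parts in $v$, such a term is a combination of values $\mathfrak b(h,h')$ with $\deg h'\le k$ and $\deg h\le m-k$. The last inequality is strict if a field factor stands to the left of $\Q_*$. By the minimality of $m$, a nonzero term therefore has all its field factors on the right, so $k\ge n$. By the maximality of $n$, it has $k=n$. Only one term remains, and we obtain
\[
\mathfrak b\big((v\cdot\nabla_x)^{m-n},(v\cdot\nabla\phi_0)^n\big)=0,
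\]
where the $x$-derivatives act on the second argument.

This identity involves a finite jet of $\phi_0$, so it also holds for $\phi_0=\sum_{i=1}^na_ie^{\zeta_i\cdot x}$. The coefficient of $a_1\cdots a_n$ gives
\[
\mathfrak b\Big((\zeta\cdot v)^{m-n},\prod_{i=1}^n(\zeta_i\cdot v)\Big)=0,\qquad \zeta=\zeta_1+\dots+\zeta_n .
\]
If $n=1$, then $m=2$, and polarization contradicts the choice of $m$. If $n\ge2$, take $\zeta_2=\dots=\zeta_n=\tau\zeta'$ and $\zeta_1=\zeta-(n-1)\tau\zeta'$. The coefficient of $\tau^n$ gives $\mathfrak b((\zeta\cdot v)^{m-n},(\zeta'\cdot v)^n)=0$ for all $\zeta,\zeta'$. Powers of linear forms span the homogeneous polynomials, so this is again a contradiction.

Thus $\mathfrak b=0$. Polynomials are dense in $L^2(M\,dv)$, so $\Q_1=\Q_2$. Testing with functions of disjoint supports gives $\sigma_1=\sigma_2$. \qed

\section{Examples}
\label{sec:ex}

\subsection{Problem I: the Gaussian potential}

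The first test in \cite{LWZZ} takes
\[
x\in(0,1),\qquad \phi(x)=\exp\big(-50e\,(x-1/4)^2\big),\qquad f(0,x,v)=M(v),
\]
with inflow boundary conditions. We allow any inflow data between $0$ and $CM$. Comparison with the equilibrium $e^{2\phi}M$ shows that the solutions form a bounded family. Let $\mathcal O=(0,t_0)\times J$, where $t_0>0$ and the open interval $J\Subset(0,1)$ are arbitrary.

We check \eqref{eq:ND}. If the span were finite-dimensional, it would be closed, and by Lemma \ref{lem:CE} it would contain all the functions $\partial_t^n\rho^0(0,\cdot)=P_2^n1$. Write $\phi'=\ell\phi$, where $\ell$ is a polynomial of degree one. By induction, $P_2^n1$ is a polynomial in $\phi$ of degree at most $n$, whose coefficients are polynomials in $x$. The coefficient $q_n$ of $\phi^n$ satisfies
\[
q_0=1,\qquad q_n=-2\kappa\big((\ell q_{n-1})'+n\ell^2q_{n-1}\big),
\]
so it has degree $2n$ and is nonzero. The powers of $\phi$ are linearly independent over the polynomials. Hence the functions $P_2^n1$ are linearly independent, and \eqref{eq:ND} holds.

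By Theorem \ref{thm:one}, the density of this one experiment, observed on $\mathcal O$ to all orders in $\e$, determines an arbitrary analytic kernel.

\subsection{Problem II: finitely many orders}

\begin{proposition}\label{prop:sharp}
Let $N\ge2$.
\begin{itemize}
\item[(a)] There are distinct analytic kernels with the same $\omega_1(E),\dots,\omega_N(E)$ for all $E>0$.
\item[(b)] For every analytic kernel $\sigma$, there is an analytic kernel $\tilde\sigma\ne\sigma$ with the same $P_2,\dots,P_N$ for every potential. It can be chosen so that, for the potential of Problem I, there are bounded families with common initial and inflow data that satisfy \eqref{eq:ND} and $\rho^\e-\tilde\rho^\e=O(\e^N)$.
\end{itemize}
\end{proposition}

\noindent{\bf Proof.}
Let $V\subset M\mathcal P$ be a finite-dimensional space containing $M$. Choose a nonzero real function $\eta$, equal to a polynomial times $e^{-v^2}$, such that $\av{\eta F}=0$ for all $F\in V$. For small $c\ne0$, the function $\tilde\sigma=\sigma+c\,\eta(v)\eta(w)$ is an analytic kernel, and
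\[
\tilde\Q F=\Q F+c\av{\eta F}\eta M .
\]

(a) Take $\sigma=1$ and $V=\operatorname{span}\{v^jM:0\le j\le N\}$. For both kernels, the $j$th moment of the collision term is $\av{v^jM}\av F-\av{v^jF}$ when $j\le N$. By \eqref{eq:hier}, for $1\le j\le N$ the moments $m_{j,n}=\av{v^jF_n}$ satisfy
\[
m_{j,n}=jE\,m_{j-1,n}+\av{v^jM}\delta_{n0}+m_{j+1,n-1}-\sum_{i=1}^n\omega_im_{j,n-i}.
\]
Together with $m_{0,n}=\delta_{n0}$ and $\omega_n=m_{1,n-1}$, this determines all $m_{j,n}$ with $j+n\le N$. Hence it determines $\omega_1,\dots,\omega_N$.

(b) Let $V$ be spanned by the images of $M$ under all products of at most $2N+2$ factors $v$, $\partial_v$ and $R$. Then $\tilde\Q=\Q$ on $V$, and $\tilde RF=RF$ whenever $RF\in V$. By \eqref{eq:iter} and \eqref{eq:fact}, the operators $P_2,\dots,P_N$ agree.

Let $\rho^0$ solve $\partial_t\rho^0=P_2\rho^0$ on the whole line, with $\rho^0(0)=1$. It satisfies \eqref{eq:ND} by the computation in Problem I. Solve successively $(\partial_t-P_2)\rho^j=\sum_{i<j}P_{j-i+2}\rho^i$ with zero initial values, and put
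\[
f^{\rm app}=\sum_{n=0}^{N+1}(-RY)^n\Big(M\sum_{j=0}^N\e^j\rho^j\Big).
\]
This function takes values in $V$. The micro part of $(Y-\Q)f^{\rm app}$ telescopes to $O(\e^{N+2})$, and its macro part is $O(\e^{N+2})$ by \eqref{eq:fact}. Both bounds hold in $\HH$, uniformly on $[0,t_0]\times[0,1]$, and the residual is the same for $\tilde\Q$. Use $f^{\rm app}$ as initial and inflow data for both equations. The energy estimate in $L^2(e^{-2\phi}M^{-1}dx\,dv)$ shows that both solutions differ from $f^{\rm app}$ by $O(\e^N)$. \qed

\medskip
When the kernel is sought in a finite-dimensional space, finitely many orders do suffice, with H\"older stability.

\begin{corollary}\label{cor:finite}
Let $\mathcal K$ be a compact set of analytic kernels in a finite-dimensional subspace of $L^\infty(\R^2)$. There are $N$ and $C,\gamma>0$ such that
\[
\|\sigma_1-\sigma_2\|_{L^\infty}\le C\Big(\sum_{m=2}^N|\Lambda_m^{(1)}-\Lambda_m^{(2)}|\Big)^\gamma\qquad\text{for all }\sigma_1,\sigma_2\in\mathcal K,
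\]
where $|\cdot|$ is the Euclidean norm of the coefficients.
\end{corollary}

\noindent{\bf Proof.}
By \eqref{eq:gap}, \eqref{eq:R} and \eqref{eq:Lam}, the coefficients of all the $\Lambda_m$ are holomorphic on one neighborhood of $\mathcal K$ in its complex span. A decreasing sequence of analytic sets is stationary on each compact set. So Theorem \ref{thm:CE} gives an $N$ such that, on $\mathcal K\times\mathcal K$, the function $\sum_{m\le N}|\Lambda_m^{(1)}-\Lambda_m^{(2)}|^2$ vanishes only on the diagonal. We may first enlarge $\mathcal K$ to a finite union of closed balls of kernels. {\L}ojasiewicz's inequality \cite{BM} then bounds this real-analytic function from below by a multiple of a power of the distance to the diagonal. \qed

\section{Conclusions and future work}

The hydrodynamic description of the semiconductor Boltzmann equation loses part of the collision kernel at every finite order, but none of it when all orders are kept. In one dimension, this holds for the transport coefficients in a uniform field and, for analytic kernels, for the density of a single diffusive experiment. In higher dimensions it holds when time-dependent potentials are available.

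Several questions remain open. We have not proved uniqueness from static uniform fields for $d\ge2$, and the singular kernels of elastic or fixed-energy scattering lie outside our class. We have no stability estimate beyond Corollary \ref{cor:finite}, whose constants are not explicit. It would also be of interest to extend Theorem \ref{thm:one} to the self-consistent field of the Boltzmann--Poisson system.

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{lem:sum}.}
By Cauchy's estimate, a holomorphic function on $|p|<\delta$ that is bounded by $\delta/4$ is a contraction of the disc $|p|\le\delta/2$, with constant $\frac12$. Its fixed point depends holomorphically on holomorphic parameters. By \eqref{eq:gev} with $N=1$, this applies to $\Phi_i(\cdot,s)$ for $s\in\Delta_{a'}$, where $a'=\max(a,4C/\delta)$. Denote the fixed points by $p_i(s)$.

Letting $s\to0$ in \eqref{eq:gev} gives $|c_{i,n}|\le(Cn)^n$. So there is $c>0$, independent of $N$, such that the truncated sums $\sum_{n<N}c_{i,n}(p)s^n$ are bounded by $\delta/4$ on the full disc $|s|<c/N$. Their fixed points $p_i^N(s)$ are holomorphic on that disc, and their Taylor series agree with $\hat p$ modulo $s^N$. The Schwarz lemma and the contraction property give
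\[
|p_1^N(s)-p_2^N(s)|\le\delta\,(N|s|/c)^N,\qquad |p_i(s)-p_i^N(s)|\le2(CN|s|)^N
\]
for $s\in\Delta_{a'}$ with $|s|<c/N$. Choose $N=\lfloor c'/|s|\rfloor$ with $c'$ small. We obtain
\[
|p_1(s)-p_2(s)|\le C'e^{-c''/|s|}\qquad\text{on }\Delta_{a'}.
\]
As a function of $\zeta=1/s$, the difference $h=p_1-p_2$ is bounded and holomorphic on the half-plane $\re\zeta>a'$. If it were not identically zero, then $\int\log|h(a'+1+iy)|\,(1+y^2)^{-1}dy$ would be finite. The exponential bound excludes this. Hence $p_1=p_2$. \qed

\end{document}
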